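# The Limit of Kernels for the ρ-Insensitive Loss in Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Label Distribution Learning Machine (LDLM) replaces each label distribution by a one-hot vector and fits that vector within an $L_1$ tube of radius $\rho<1$. Its authors ask how kernels can be applied to this model. We determine how far a kernel, chosen independently of the target, can improve the generalization bound for the tube. Consider exactly linear label distributions with $m\ge3$ labels and label distribution margin $\alpha$. When $\log(1/\alpha)\ge C\log^3m$, the best kernel and the best radius give a worst-case complexity term of $\exp(\Theta(m^2\log^2(1/\alpha)))$. When $\alpha\le m^{-C(\delta)}$, the lower bound holds with $m^{2-\delta}$ in place of $m^2$. On the same problems, the multiclass margin bound needs only $O(m^2/\alpha^2)$ examples, and one-versus-rest separation has an exponent nearly linear in $m$. The proof rests on a degree lower bound for polynomials that decide which half of $m$ numbers contains the maximum.

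## 1. Introduction

In Label Distribution Learning (LDL) (Geng, 2016), an instance comes with a probability vector over $m$ labels. When LDL is used for classification, only the largest entry of that vector matters, and a good fit of the vector can still rank the wrong label first. Wang & Geng (2021) designed LDLM to remove this objective mismatch. Its core, the Support Vector Regression Machine (SVRM), combines a multiclass margin loss with a **$\rho$-insensitive loss**. The latter asks the prediction to lie within $L_1$ distance $\rho<1$ of the one-hot vector of the optimal label.

The one-hot target has the largest possible margin, but it raises a problem of **representation**. The model may be unable to reach the tube, even when it fits the label distribution exactly. With two labels there is no difficulty, since a distribution with margin $\alpha$ already lies at distance $1-\alpha$ from its one-hot vector. With three labels, the distribution $(0.36,0.33,0.31)$ lies at distance $1.28$ from $(1,0,0)$, and no multiple of it lies at distance below $1$. A kernel is the natural remedy, and Wang & Geng (2021) list it as their first direction for future work.

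This paper measures the cost of that remedy. We allow every bounded kernel and every radius, and we consider only noiseless linear label distributions with margin at least $\alpha$. There are three contributions.

1. We construct a kernel predictor that fits the tube with complexity $\exp(O(m^2\log^2(1/\alpha)))$, using a radius close to $1$ (Theorem 1).
2. We show that a polynomial whose sign tells which half of $m$ numbers contains the maximum, given a gap $\gamma$, needs degree $\Omega(m^2\log(1/\gamma))$ when $\log(1/\gamma)\ge C\log^3m$. This is tight (Theorem 2).
3. We deduce that no kernel improves the order of the exponent in the first result when $\log(1/\alpha)\ge C\log^3m$. Below the corresponding sample size, the bound for the $\rho$-insensitive loss can be vacuous for all predictors at once (Theorem 3 and Corollary 1).

Section 2 discusses earlier work. Section 3 sets up the problem and gives the construction, Section 4 states the lower bounds, and Section 5 concludes. All proofs are in the appendices.

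## 2. Related Work

Two lines of research lead to our question: classification with LDL, and kernel representations of large-margin classifiers.

Wang & Geng (2019) bounded the excess classification error by the $L_1$ error of a learned label distribution. Wang & Geng (2021) introduced the label distribution margin and the $\rho$-insensitive loss, and bounded the risk in terms of that loss and the norm of the predictor. They did not ask how large the norm must be. It is classical that linear regression on one-hot vectors can mask a class (Hastie et al., 2009). Our result quantifies an obstruction that remains under every kernel.

Newman (1964) and Beigel et al. (1995) developed the rational approximations that Klivans & Servedio (2008) used to represent intersections of halfspaces with a margin. Building on them, Beygelzimer et al. (2019) showed that one kernel turns a multiclass margin $\alpha$ into a one-versus-rest margin $\exp(-\tilde O(m\log^2(1/\alpha)))$. On the negative side, Sherstov (2013) proved that the intersection of two majorities on $N$ bits has threshold degree $\Omega(\log N)$. Bun et al. (2019) proved the dimension lower bound $N^{\Omega(\log N)}$ for that class. These are the closest lower bounds, and they explain the factor $\log^2(1/\alpha)$ for constant $m$.

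Our contribution is the additional factor $m^2$, which to our knowledge is new. It cannot come from the hardness of one intersection of halfspaces, because the upper bound of Beygelzimer et al. is nearly linear in $m$. It is suggested by a theorem of Li & Li (1981), which implies that a nonzero polynomial vanishing whenever three of its $m$ variables coincide has degree $\Omega(m^2)$. Our polynomials are only forced to be small, and only where the three *largest* variables nearly coincide, so a different argument is needed.

## 3. The Kernel Approach

### 3.1. Notations

Labels are the elements of $[m]$, and $e_j$ is the one-hot vector of label $j$. For $s\in\mathbb R^m$, let $\operatorname{gap}(s)$ be the largest entry minus the second largest. If the gap is positive, $y(s)$ is the index of the largest entry. Logarithms are natural, and all implied constants are absolute.

Instances lie in the unit ball $\mathcal B$ of $\ell_2$. For $W=[w_1,\dots,w_m]$ with $\|W\|_{\rm F}\le1$, put
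$$\mathcal X_W=\{x\in\mathcal B:\ W^\top x\text{ is a probability vector and }\operatorname{gap}(W^\top x)\ge\alpha\}.$$
An **$(m,\alpha)$-problem** is such a $W$ together with a distribution on $\mathcal X_W$. The label distribution of $x$ is $W^\top x$, and its optimal label is $y_x=y(W^\top x)$.

A **feature map** is any map $\phi$ from $\mathcal B$ to the unit ball of a real Hilbert space. Every bounded kernel has one after rescaling. The map may depend on $m$ and $\alpha$, but not on $W$. A predictor of norm at most $\Lambda$ is $f=(\langle v_j,\phi(\cdot)\rangle)_{j\in[m]}$ with $\max_j\|v_j\|\le\Lambda$.

### 3.2. Tube Complexity

For $0<\rho<1$, the $\rho$-insensitive loss of $f$ at $x$ is
$$\frac{\max\{\|f(x)-e_{y_x}\|_1-\rho,\ 0\}}{1-\rho}.$$
Write $R_\rho(f)$ for its expectation and $\hat R_\rho(f)$ for its mean on $n$ independent examples. The zero predictor has loss $1$.

Apart from a confidence term, Theorem 3 of Wang & Geng (2021) bounds the classification risk by
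$$\hat R_\rho(f)+\frac{2\sqrt2\,m\Lambda}{(1-\rho)\sqrt n}.\tag{1}$$
A kernel should therefore fit the tube while keeping $\Lambda/(1-\rho)$ small.

**Definition 1.** *The tube complexity $\kappa(m,\alpha)$ is the infimum of the numbers $K$ for which some feature map has the following property. For every $W$ with $\|W\|_{\rm F}\le1$, there are $\rho\in(0,1)$ and a predictor $f$ of norm at most $(1-\rho)K$ such that $\|f(x)-e_{y_x}\|_1\le\rho$ on $\mathcal X_W$.*

### 3.3. A Tournament Predictor

We compare two labels with the Newman-type polynomial
$$a(t)=\prod_{i=0}^{\lceil\log_2(1/\alpha)\rceil}(1+2^it)^2 .$$
Split $[m]$ recursively into two parts of nearly equal size to form a knockout bracket. Let $k_{il}$ be the depth of the node that separates labels $i$ and $l$, where the root has depth $1$. A tournament $T$ names a winner for every pair of labels, and so determines a winner of the bracket. Define
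$$F_j(s)=\sum_{T:\ j\text{ wins the bracket}}\ \ \prod_{i\text{ beats }l\text{ in }T}a(s_i-s_l)^{k_{il}}.\tag{2}$$
This resembles the noisy knockout of Feige et al. (1994), with the repetitions in reverse order. Every *possible* match adds to the degree, so the final, which has the most possible matches, gets the fewest repetitions.

**Theorem 1.** *Let $m\ge2$ and $0<\alpha\le1/2$. The polynomials $F_j$ have degree $O(m^2\log(1/\alpha))$. For $s\in[-1,1]^m$ with $\operatorname{gap}(s)\ge\alpha$,*
$$F_{y(s)}(s)-\sum_{j\ne y(s)}|F_j(s)|\ge\tfrac34 .$$
*Moreover, $\log\kappa(m,\alpha)=O\big(\min\{m^2\log^2(1/\alpha),\ \alpha^{-1}\log m\}\big)$.*

The kernel used is $1/(2-\langle x,x'\rangle)$, which is due, up to scaling, to Shalev-Shwartz et al. (2011). The second term of the minimum shows that a lower bound quadratic in $m$ is possible only when $\alpha$ is polynomially small in $m$.

## 4. Theoretical Analysis

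### 4.1. Degree Analysis

Let $\varepsilon_j=1$ for $j\le\lfloor m/2\rfloor$, and $\varepsilon_j=-1$ otherwise. Every $f\in\mathbb R^m$ and every label $y$ satisfy
$$1-\|f-e_y\|_1\le f_y-\sum_{j\ne y}|f_j|\le\varepsilon_y\sum_j\varepsilon_jf_j.\tag{3}$$
Thus a predictor in the tube contains a single score whose sign tells which half of the labels holds the optimal one. We show that such a score is expensive.

**Theorem 2.** *There are absolute constants $c_2,C_2,C_3>0$ with the following property. Let $m\ge3$ and $0<\gamma\le m^{-C_3}$. Suppose that a real polynomial $p$ satisfies $\varepsilon_{y(s)}p(s)>0$ for all $s\in[-1,1]^m$ with $\operatorname{gap}(s)\ge\gamma$. Then*
$$\deg p\ \ge\ c_2\,m^{\,2-C_2\sqrt{\log m/\log(1/\gamma)}}\,\log(1/\gamma).$$

If also $\log(1/\gamma)\ge\log^3m$, the bound is $\Omega(m^2\log(1/\gamma))$. The polynomial $\sum_j\varepsilon_jF_j$, built with $\alpha=\gamma$, attains this order.

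The proof counts the roots met when one cluster of coordinates moves past another. Three nearly tied leaders force $\Omega(\log(1/\gamma))$ roots. Each doubling of the cluster sizes then multiplies the count by almost four.

### 4.2. Generalization Analysis with Kernels

Put $\eta=\sqrt{\log m/\log(1/\alpha)}$.

**Theorem 3.** *There are absolute constants $c,C_0,C_1>0$ with the following property. Let $m\ge3$, $0<\alpha\le m^{-C_1}$, and*
$$K=\exp\big(c\,m^{2-C_0\eta}\log^2(1/\alpha)\big).$$
*For every feature map there is a finitely supported $(m,\alpha)$-problem, in dimension $m\lceil\alpha^{-3}\rceil+1$, such that:*

1. *For every $\rho\in(0,1)$, every predictor $f$ of norm at most $\Lambda$ satisfies*
$$R_\rho(f)\ge1-\frac{m\Lambda}{(1-\rho)K}.$$
2. *For each $n\le K^2$, with probability at least $3/4$, expression (1) is at least $1$ simultaneously for all $\rho$, all $\Lambda$, and all $f$ of norm at most $\Lambda$.*

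The first part concerns the loss itself, so a sharper generalization analysis cannot remove it. Even halving the loss of the zero predictor requires $\Lambda/(1-\rho)\ge K/(2m)$.

The second part separates the two components of SVRM. On the same problem, the linear predictor $W^\top x$ has zero margin loss at margin $\alpha$. Its margin bound in Wang & Geng (2021) is $4m/(\alpha\sqrt n)$ plus a confidence term.

**Corollary 1.** *Let $m\ge3$ and $\alpha\le m^{-C_1}$. Then*
$$\Omega\big(m^{2-C_0\eta}\log^2(1/\alpha)\big)\le\log\kappa(m,\alpha)\le O\big(m^2\log^2(1/\alpha)\big).$$
*If also $\log(1/\alpha)\ge\log^3m$, then $\log\kappa(m,\alpha)=\Theta(m^2\log^2(1/\alpha))$.*

For fixed $\delta>0$ and $\alpha\le m^{-\max\{C_1,\,C_0^2/\delta^2\}}$, the lower bound is $\Omega(m^{2-\delta}\log^2(1/\alpha))$.

With polynomial kernels of low degree the loss cannot be reduced at all, even when each instance is its own label distribution.

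**Corollary 2.** *Let $m\ge3$ and $\alpha\le m^{-C_1}$. There is a finitely supported distribution on probability vectors $x\in\mathbb R^m$ with $\operatorname{gap}(x)\ge\alpha$ and $y_x=y(x)$, such that $R_\rho(f)\ge1$ for every $\rho\in(0,1)$ and every polynomial map $f$ of degree at most $c\,m^{2-C_0\eta}\log(1/\alpha)$.*

For such a kernel, the zero predictor is the unique minimizer of $R_\rho$ plus any positive multiple of the squared norm.

## 5. Conclusion

Replacing a label distribution by its one-hot vector has a representation cost that no fixed kernel avoids. For $\log(1/\alpha)\ge C\log^3m$, the logarithm of this cost is $\Theta(m^2\log^2(1/\alpha))$, and a tournament over all pairs of labels attains it.

The results have limits. They concern the $\rho$-insensitive loss and its bound, and they do not imply that the full LDLM misclassifies, since its margin loss may still succeed. Two questions remain: 1) the exact order of $\log\kappa$ when $\alpha$ is only polynomially small in $m$, and 2) the corresponding cost when the loss is clipped at $1$.

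## References

Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

Bun, M., Mande, N. S., and Thaler, J. Sign-rank can increase under intersection. In *ICALP*, 2019.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 1994.

Geng, X. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 2016.

Hastie, T., Tibshirani, R., and Friedman, J. *The Elements of Statistical Learning*. Springer, 2nd edition, 2009.

Klivans, A. R. and Servedio, R. A. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

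Li, S.-Y. R. and Li, W.-C. W. Independence numbers of graphs and generators of ideals. *Combinatorica*, 1981.

Linial, N. and Shraibman, A. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

Newman, D. J. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

Passare, M. and Rullgård, H. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 2004.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

Sherstov, A. A. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

Wang, J. and Geng, X. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

Wang, J. and Geng, X. Label distribution learning machine. In *ICML*, 2021.

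## A. Proof of Theorem 1

**Degree.** The nodes at depth $k$ are disjoint sets of size at most $\lceil m/2^{k-1}\rceil$, so together they contain at most $m^2/2^k$ pairs. Hence $\sum_{i<l}k_{il}\le m^2$, which gives the degree bound.

**Dominance.** We have $a\ge0$ on $\mathbb R$ and $a\ge1$ on $[0,\infty)$. For $t\in[\alpha,2]$, some $2^it$ in the product lies in $[1,2]$, and therefore $a(-t)\le a(t)/9$. Put
$$Z=\sum_jF_j(s)=\prod_{i<l}\big(a(s_i-s_l)^{k_{il}}+a(s_l-s_i)^{k_{il}}\big)\ge1.$$
After division by $Z$, the products in (2) define a random tournament with independent matches. The opponent of $y(s)$ at depth $k$ is determined by other matches, so $y(s)$ is eliminated there with probability at most $9^{-k}$. Thus $F_{y(s)}\ge7Z/8$. Since all $F_j$ are nonnegative, the inequality follows.

**Norm.** Take $\phi(x)=\bigoplus_{d\ge0}2^{-(d+1)/2}x^{\otimes d}$. Since $\|w_i-w_l\|\le\sqrt2$, a product of $d$ forms $\langle w_i-w_l,x\rangle$ has norm at most $\sqrt2\cdot2^d$. The coefficients of $a$ are nonnegative, so $F_j(W^\top x)$ has norm at most
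$$S=\sqrt2\,(2a(2))^{m^2}=\exp\big(O(m^2\log^2(1/\alpha))\big).$$
The predictor $f=F(W^\top x)/S$ has norm at most $1$. Hence $f_{y_x}\le1$ and $\|f(x)-e_{y_x}\|_1\le1-3/(4S)$ on $\mathcal X_W$. This gives $\kappa\le4S/3$.

For the second bound, use $F_j=(1+\langle w_j,x\rangle)^d$ with $d=\lceil4\log(2m)/\alpha\rceil$. On $\mathcal X_W$ we have $F_{y_x}\ge1$ and $F_{y_x}\ge2mF_j\ge0$ for $j\ne y_x$. Each $F_j$ has norm at most $\sqrt2(1+\sqrt2)^d$. Rescale as before. ∎

## B. Proof of Theorem 2

Let $D=\deg p$. By compactness, we may scale $p$ so that $\varepsilon_{y(s)}p(s)\ge1$ on the given set. We take $C_3$ large. If $2D>\gamma^{-1/10}$, the theorem already holds, so assume $2D\le\gamma^{-1/10}$. Put
$$\ell=\frac{\log(1/\gamma)}{8\log m},\qquad R_0=\gamma^{1/2},\qquad R_{i+1}=10e^\ell R_i.$$
The choice of $C_3$ makes $\ell$ and $1/\gamma$ larger than any absolute constant needed below.

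### B.1. Counting Roots

Consider a function $g(t)=g_0+\sum_a\nu_a\log|t-a|$ on $\mathbb R$, with finitely many nonreal roots $a$ and weights $\nu_a>0$. Define
$$N_R^x=\sum_a\nu_a\min\Big\{1,\frac R{|a-x|}\Big\},\qquad G_R^x=g_0+\sum_a\nu_a\log\max\{|a-x|,R\}.$$
Let $A_R^x$ be the average of $g$ over $[x-R,x+R]$.

**Lemma 1.** *Let $L=e^\lambda r$ with $\lambda\ge1$.*

*(a) If $R'\ge R+|x-x'|$, then $N_R^x\le N_{R'}^{x'}$. Also $N^x_{2R}\le2N^x_R$.*

*(b) On $[x-R,x+R]$ we have $g\le G_R^x+N_R^x$, and $|g-G_R^x|$ has average $O(N_R^x)$.*

*(c) We have $G_L^x-G_r^x\le\lambda N_L^x$ and $\lambda N_r^x\le A_L^x-A_r^x+O(N_L^x)$.*

*(d) If $x_1,\dots,x_4\in[-2L,2L]$ are pairwise at least $L/\lambda$ apart, then*
$$\sum_{k=1}^4\big(A_L^{x_k}-A_r^{x_k}\big)\le\big(\lambda+3\log\lambda+O(1)\big)N_{3L}^0.$$

*Proof.* It suffices to treat one root $a$ of weight $1$.

(a) Put $\delta=|x-x'|$. If $|a-x'|\le R+\delta$, the right side is $1$. Otherwise
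$$\frac R{|a-x|}\le\frac R{|a-x'|-\delta}\le\frac{R+\delta}{|a-x'|}.$$
The second claim is immediate.

(b) Take $x=0$. The first claim follows from $|t-a|\le\max\{|a|,R\}(1+\min\{1,R/|a|\})$. If $|a|\ge2R$, then $|\log|1-t/a||\le2R/|a|$. If $|a|<2R$, the ratio $|t-a|/\max\{|a|,R\}$ lies between $|t-\operatorname{Re}a|/(2R)$ and $2$, so its absolute logarithm has bounded average.

(c) Take $x=0$ and put $\Delta=G_L^0-G_r^0$. Then $0\le\Delta\le\lambda$, and $\Delta=0$ if $|a|\ge L$. This gives the first claim. Next,
$$\lambda\min\{1,r/|a|\}\le\Delta+\min\{1,L/|a|\}.$$
This is clear if $|a|\le r$ or $|a|\ge L$. For $|a|=e^\tau r$ with $0\le\tau\le\lambda$, it reads $\lambda e^{-\tau}\le\lambda-\tau+1$. That holds at both endpoints, and hence throughout by convexity. Now use (b) to replace $G$ by $A$.

(d) By (a) and (b), we may replace $A$ by $G$. A root with $|a|>3L$ contributes nothing. Any other root contributes at most $\lambda$ for its nearest $x_k$. It is at distance at least $L/(2\lambda)$ from the other three points, and contributes at most $\log(2\lambda)$ for each. ∎

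Let $\mu$ be the centered Cauchy law of scale $\gamma^{5/8}$, conditioned on $[-R_0,R_0]$.

**Lemma 2.** *Let $Q$ be a polynomial in three variables of degree at most $\gamma^{-1/10}$. For $z\in\mathbb C^3$ with $\|z\|_\infty\le\gamma^{3/4}$,*
$$\log|Q(z)|\le\mathbb E_{t\sim\mu^3}\log|Q(t)|+3.$$

*Proof.* Put $\omega=\gamma^{5/8}$. For $a\in\mathbb C$, let $\psi(t)=\log(|t-a|/\max\{|a|,\omega\})$. Under the unconditioned Cauchy law, the Poisson formula gives
$$\mathbb E\log|t-a|=\tfrac12\log\big((\operatorname{Re}a)^2+(\omega+|\operatorname{Im}a|)^2\big),$$
so $\mathbb E\psi\ge0$. Also $\psi(t)\le\log(1+|t|/\omega)$ for all complex $t$. Removing the tails therefore gives $\mathbb E_\mu\psi\ge-O(\gamma^{1/8}\log(1/\gamma))$, while $\psi(z)\le\gamma^{1/8}$ for $|z|\le\gamma^{3/4}$. Hence
$$\log|z-a|\le\mathbb E_\mu\log|t-a|+\gamma^{1/10}.$$
Summing over the roots proves the one-variable inequality with error $1$. It is trivial for the zero polynomial. Apply it to each variable in turn. ∎

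### B.2. Random Clusters

All sets of positions below are multisets, and unions keep multiplicities. Given $Y\subset\mathbb R$ with $|Y|\le m$, pad it with copies of $-1$ to obtain $s\in\mathbb R^m$. Define
$$u(Y)=\mathbb E_\pi\log\big(1+p(\pi s)^2\big),$$
where $\pi$ is a uniform permutation of the coordinates. If $|Y|>m$, put $u(Y)=0$.

The function $t\mapsto u(Y\cup(t+Y'))$ has the form considered in Lemma 1, with total weight at most $2D$. Write $N_R(Y,Y')$ for its count $N_R^0$. We call $Y$ the fixed set and $Y'$ the moving set.

Put $k_0=\lfloor\log(1/\gamma)/30\rfloor$ and $r_0=\gamma e^{3k_0}/4$, and let $\mu'$ be uniform on $[-r_0,r_0]$. A **cluster of level $0$** has one or two points, each size with probability $1/2$. Its points are drawn independently from $(\mu+\mu')/2$.

To pass from level $i$ to level $i+1$, write $r=R_i$ and $L=e^\ell r$. A **cluster of level $i+1$** is $\bigcup_k(t_k+U_k)$. The $U_k$ are independent clusters of level $i$, and the shifts are drawn independently of them from the following mixture.

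| Type | Probability | Shifts |
|---|---|---|
| Main | $1-6\theta$ | Two independent shifts, uniform on $[-L,L]$ |
| Free-1, Free-2, Free-3 | $2\theta,\ \theta,\ \theta$ | One, two, or three independent shifts, uniform on $[-5L,5L]$ |
| Glued-2, Glued-3 | $\theta,\ \theta$ | As Free-2 and Free-3, except that $t_2=t_1+\zeta$, with $\zeta$ independent and uniform on $[-r,r]$ |

Here $\theta=\sqrt{C_*/\ell}$, where the absolute constant $C_*$ is fixed in Lemma 4. The mean number of shifts is $2$. Hence a cluster of level $i$ has expected size $\frac32\cdot2^i$. It lies in $[-R_i,R_i]$.

For an anchor $b\in\mathbb R$ and a multiset $\Omega$, define
$$\Phi_i(b,\Omega)=\mathbb E\,N_{R_i}\big(\Omega\cup(b+U),\ b+U'\big)\le2D,$$
where $U$ and $U'$ are independent clusters of level $i$.

### B.3. Three Leaders Force Many Roots

The dominant-monomial argument in the next proof is modeled on the area bound for amoebas of Passare & Rullgård (2004).

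**Lemma 3.** *If $|b|\le1/2$, $\Omega\subset[-1,b-R_0]$, and $|\Omega|\le m-3$, then $\Phi_0(b,\Omega)\ge c'\log(1/\gamma)$ for an absolute constant $c'>0$.*

*Proof.* Fix $\pi$. Let $q(t_1,t_2,t_3)$ be the value of $p$ at the padded vector $(b+t_1,b+t_2,b+t_3,\Omega)$ permuted by $\pi$. Let $I_\pi$ and $J_\pi$ be the means of $\log(1+q^2)$ under $\mu^3$ and $(\mu')^3$. Lemma 2, applied to $1+q^2$, gives $J_\pi\le I_\pi+3$.

With probability $3\lfloor m/2\rfloor\lceil m/2\rceil/(m(m-1))\ge3/4$, the three variables receive labels that are not all in the same half. Fix such a $\pi$. After renaming the variables, the first is alone in its half.

Fix $t_1\in[-r_0,r_0]$ and expand $q(t_1,t_1+z,t_1+w)=\sum_\beta q_\beta z^{\beta_1}w^{\beta_2}$. For $0\le i,j\le2k_0$, put
$$z_i=\gamma e^{3i},\qquad w_j=2\gamma e^{3j},\qquad H(i,j)=\max_\beta\log\big(|q_\beta|z_i^{\beta_1}w_j^{\beta_2}\big).$$
At the four points $(\pm z_i,\pm w_j)$, the three coordinates are pairwise at least $\gamma$ apart. They lie within $3\gamma^{4/5}\le\gamma^{3/4}$ of $b$, and so exceed all other coordinates by more than $\gamma$. The first is the largest at exactly one of the four points. Thus the product of the four values of $q$ is negative. For a nonzero monomial this product is positive, so no monomial can exceed the sum of the absolute values of all the others at $(z_i,w_j)$.

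We claim that every interior grid point satisfies
$$\frac14\sum_{\sigma\in\{\pm1\}^2}H\big((i,j)+\sigma\big)\ge H(i,j)+\frac14.\tag{4}$$
Let $\beta$ attain $H(i,j)$. The four numbers $H((i,j)+\sigma)-H(i,j)-3\sigma\cdot\beta$ are nonnegative. If (4) fails, each is below $1$. For another exponent $\beta'$, choose $\sigma$ with $\sigma\cdot(\beta'-\beta)=\|\beta'-\beta\|_1$. The monomial $\beta'$ then has magnitude at most $\exp(H(i,j)+1-3\|\beta'-\beta\|_1)$ at $(z_i,w_j)$. But
$$\sum_{\delta\in\mathbb Z^2\setminus\{0\}}e^{1-3\|\delta\|_1}=e\left[\Big(\frac{1+e^{-3}}{1-e^{-3}}\Big)^2-1\right]<1,$$
so $\beta$ would dominate. This proves (4).

By (4), the function $H(i,j)-((i-k_0)^2+(j-k_0)^2)/8$ is subharmonic for the diagonal random walk. Its value at some boundary point is therefore at least its value at the center. Since $H$ is nondecreasing in each argument,
$$H(2k_0,2k_0)\ge H(k_0,k_0)+k_0^2/8.$$
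Cauchy's coefficient estimate and Lemma 2, applied to $q^2$, give $2H(2k_0,2k_0)\le I_\pi+3$. For $|z|,|w|\le2r_0=z_{k_0}/2$, summing a geometric series gives $|q|\le4e^{H(k_0,k_0)}$. As $t_1$ was arbitrary,
$$\sup_{[-r_0,r_0]^3}q^2\le16\exp(I_\pi+3-k_0^2/4).$$
The supremum is at least $q(r_0,0,0)^2\ge1$, because $r_0\ge\gamma$. It follows that $J_\pi\le I_\pi-k_0^2/4+7$. Averaging over all $\pi$ gives
$$\mathbb E_\pi(I_\pi-J_\pi)\ge3k_0^2/16-7.\tag{5}$$

Now change the laws of the three variables from $\mu$ to $\mu'$, one at a time. By Lemma 1(b,c), each change lowers the mean of $u$ by at most
$$O(\log(1/\gamma))\cdot\mathbb E\,N_{R_0}\big(\Omega\cup\{b+t',b+t''\},\{b\}\big),$$
where $t'$ and $t''$ are the other two variables. By Lemma 1(a), this count is at most twice the count with moving set $\{b+t\}$, for any $|t|\le R_0$. In the mixture defining $\Phi_0$, the component in which $U$ has two points with the laws of $t',t''$ and $U'$ has one point has weight at least $1/16$. Hence the left side of (5) is $O(\Phi_0(b,\Omega)\log(1/\gamma))$. The lemma follows. ∎

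### B.4. Doubling the Clusters

**Lemma 4.** *Write $r=R_i$ and $L=e^\ell r$. Let $t_1$ be uniform on $[-L,L]$, let $t_3,t_4$ be uniform on $[-5L,-4L]$, and let $U_3,U_4$ be clusters of level $i$, all independent. For any $b$ and $\Omega$, put*
$$b'=b+t_1,\qquad\Omega'=\Omega\cup(b+t_3+U_3)\cup(b+t_4+U_4).$$
*Then $\Phi_{i+1}(b,\Omega)\ge4\big(1-O(\ell^{-1/2})\big)\,\mathbb E\,\Phi_i(b',\Omega')$.*

The two added clusters lie below the new anchor. This will let us apply Lemma 3 at the end of the recursion.

*Proof.* Condition the expectation defining $\Phi_{i+1}(b,\Omega)$ on the types of its two clusters. Let $M$ be its value when both are Main. Let $X$ be the sum of its values over the 25 ordered pairs of other types. Then
$$\Phi_{i+1}(b,\Omega)\ge(1-6\theta)^2M+\theta^2X.\tag{6}$$
With four independent clusters of level $i$, define the symmetric function
$$V(\tau_1,\dots,\tau_4)=\mathbb E\,u\Big(\Omega\cup\bigcup_{k=1}^4(b+\tau_k+U_k)\Big).$$
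Put $B=[-5L,5L]$, and let $I$ be the mean of $V$ on $B^4$. Let $J_\zeta$ be the mean on $B^3$ of
$$V_\zeta(\tau_1,\tau_3,\tau_4)=V(\tau_1,\tau_1+\zeta,\tau_3,\tau_4),$$
and let $J=\mathbb EJ_\zeta$ for $\zeta$ uniform on $[-r,r]$.

*Step 1: the law of the shifts matters little.* Fix the four clusters and all shifts except $\tau_k$. By Lemma 1(a,b), the mean absolute deviation of $u$ as $\tau_k$ ranges over $B$ is $O(N_{10L}^x)$, for every $x\in B$. Average this over a uniform $x\in B$, the other shifts, and the clusters. The count that appears is that of a Free-1 cluster moving against a Free-3 cluster.

Thus $\mathbb E|V-\mathbb E_kV|=O(X)$, where $\mathbb E_k$ averages over $\tau_k$. Telescoping over $k$ gives $\mathbb E|V-I|=O(X)$ on $B^4$.

The same argument gives $\mathbb E_\zeta\mathbb E|V_\zeta-J_\zeta|=O(X)$ on $B^3$. Here varying $\tau_1$ moves Glued-2 against Free-2, and varying $\tau_3$ or $\tau_4$ moves Free-1 against Glued-3. We obtain two rules.

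- Under any law on $B^4$ with density $O(L^{-4})$, the mean of $V$ is $I+O(X)$.
- If $\zeta$ is uniform on $[-r,r]$ and the other three shifts have conditional density $O(L^{-3})$ on $B^3$, the mean of $V_\zeta$ is $J+O(X)$.

*Step 2: a lower bound on $I-J$.* Apply Lemma 1(c), with $\lambda=\ell$ and $x=0$, to
$$t\mapsto u\big(\Omega'\cup(b'+U_1)\cup(b'+t+U_2)\big),$$
and take expectations. The mean of $N_r^0$ is $\mathbb E\Phi_i(b',\Omega')$. By the two rules, the means of $A_L^0$ and $A_r^0$ are $I+O(X)$ and $J+O(X)$.

For $t_2$ uniform on $B$, Lemma 1(a) gives $N_L^0\le N_{10L}^{t_2-t_1}$. Since $(t_1,\dots,t_4)$ has density $O(L^{-4})$, the mean of this count is at most a constant times that of Free-1 against Free-3. Therefore
$$\ell\,\mathbb E\,\Phi_i(b',\Omega')\le I-J+O(X).\tag{7}$$

*Step 3: an upper bound on $I-J$.* Take $\tau_1,\dots,\tau_4$ independent and uniform on $[-L,L]$. Let $g(t)$ be the value of $u$ inside the definition of $V$, at the shifts $(\tau_1,\tau_2,\tau_3+t,\tau_4+t)$. Then $\mathbb EN_{10L}^0=M$.

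A moving shift meets a fixed one at the four points $x_{jk}=\tau_j-\tau_k$, where $j\in\{1,2\}$ and $k\in\{3,4\}$. Up to sign, their differences are $\tau_1-\tau_2$, $\tau_3-\tau_4$, and the sum and difference of these two. Each has density at most $1/(2L)$. So the event $\mathcal E$ that the four points are pairwise at least $L/\ell$ apart has probability at least $1-4/\ell\ge1/2$.

At $t=x_{13}+v$, the shifts are
$$(\tau_1,\ \tau_2,\ \tau_1+v,\ \tau_4+\tau_1-\tau_3+v).$$
For $v$ uniform on $[-L,L]$, this vector lies in $B^4$ and has density $O(L^{-4})$. For fixed $v\in[-r,r]$, its first, second, and fourth entries have density $O(L^{-3})$ on $B^3$. Conditioning on $\mathcal E$ at most doubles these densities and does not change the law of $v$. The two rules and the symmetry of $V$ give, for each of the four pairs,
$$\mathbb E\big[A_L^{x_{jk}}-A_r^{x_{jk}}\mid\mathcal E\big]=I-J+O(X).$$
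Since $\mathbb E[N_{3L}^0\mid\mathcal E]\le M/(1-4/\ell)$, Lemma 1(d) yields
$$4(I-J)\le(\ell+O(\log\ell))M+O(X).\tag{8}$$

By (7) and (8),
$$4\,\mathbb E\,\Phi_i(b',\Omega')\le\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big)M+\frac{C_*}\ell X.$$
Steps 1–3 hold for any common law of the $U_k$, so $C_*$ is absolute and does not depend on $\theta$. With $\theta^2=C_*/\ell$, comparison with (6) proves the lemma. ∎

### B.5. Completing the Proof

Let $h=\lfloor\log_2((m+4)/6)\rfloor$, so that $m/12\le2^h\le m$. For $\ell\ge7$,
$$R_h=\gamma^{1/2}(10e^\ell)^h\le\gamma^{1/2}e^{2\ell\log m}=\gamma^{1/4}\le\tfrac12.$$
Apply Lemma 4 $h$ times, starting from the anchor $0$ and the empty multiset. For the resulting random pair $(b,\Omega)$,
$$2D\ge\Phi_h(0,\emptyset)\ge4^h\big(1-O(\ell^{-1/2})\big)^h\,\mathbb E\,\Phi_0(b,\Omega).$$

We check the hypotheses of Lemma 3. Write $L_i=e^\ell R_i$. The points added in the step from level $i+1$ to level $i$ lie between $4L_i-R_i$ and $6L_i$ below the anchor held before that step. From then on, the anchor moves by at most $\sum_{j\le i}L_j\le2L_i$. Hence every point of $\Omega$ is at most $b-R_0$. Also, $b$ and all points of $\Omega$ lie in $[-R_h,R_h]$.

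Finally,
$$\mathbb E|\Omega|=3(2^h-1)\le(m-2)/2,$$
so $|\Omega|\le m-3$ with probability at least $1/2$, by Markov's inequality. Since $\Phi_0\ge0$ always, Lemma 3 gives
$$2D\ge\frac{c'}{288}\,m^2\,e^{-O(\log m/\sqrt\ell)}\log(1/\gamma).$$
Substituting the value of $\ell$ proves Theorem 2. ∎

## C. Proofs of Theorem 3 and the Corollaries

Take $C_0=2C_2$ and $c=\min\{1,c_2/16\}$. Take $C_1$ large, and in particular $C_1\ge\max\{4C_3,C_0^2\}$, so that $C_0\eta\le1$.

**The hard problems.** Let $N=\lceil\alpha^{-3}\rceil$. For matrices $\xi,\sigma\in\{\pm1\}^{m\times N}$, define
$$x(\xi)=\frac1{\sqrt2}\Big(1,\frac{\xi}{\sqrt{mN}}\Big),\qquad w_j^\sigma=\sqrt2\Big(\frac1m,\ \frac{\sigma^{(j)}-\sigma/m}{2\sqrt{mN}}\Big),$$
where $\sigma^{(j)}$ keeps row $j$ of $\sigma$ and is zero elsewhere. Then $\|x(\xi)\|=1$ and $\|W^\sigma\|_{\rm F}^2=(m+3)/(2m)\le1$.

Let $s_j$ be the mean of row $j$ of the entrywise product $\xi\odot\sigma$, and let $\bar s$ be the mean of the $s_j$. Then
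$$\langle w_j^\sigma,x(\xi)\rangle=\frac1m+\frac{s_j-\bar s}{2m}.\tag{9}$$
This is a probability vector with optimal label $y(s)$ and gap $\operatorname{gap}(s)/(2m)$.

**Lemma 5.** *For every feature map $\phi$, there are a matrix $\sigma$ and a distribution on the points $x(\xi)\in\mathcal X_{W^\sigma}$ such that $\|\mathbb E\,\varepsilon_{y_x}\phi(x)\|\le1/K$.*

*Proof.* Suppose not. For each $\sigma$, let $z_\sigma$ be the point nearest the origin in the convex hull of these vectors $\varepsilon_{y_x}\phi(x)$. Then $v_\sigma=z_\sigma/\|z_\sigma\|^2$ has norm at most $K$, and $\varepsilon_{y_x}\langle v_\sigma,\phi(x)\rangle\ge1$ at all these points.

We use the standard relation between factorization norms and Fourier $\ell_1$ norms (see Linial & Shraibman, 2009). For $z\in\{\pm1\}^{m\times N}$ and uniform $\xi$, put
$$g(z)=\mathbb E_\xi\big\langle v_{\xi\odot z},\phi(x(\xi))\big\rangle .$$
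Its Fourier coefficients are $\hat g(S)=\langle\hat v(S),\widehat{\phi\circ x}(S)\rangle$. Cauchy–Schwarz and Parseval give $\sum_S|\hat g(S)|\le K$. If the vector $s'$ of row means of $z$ has gap at least $2m\alpha$, then $\varepsilon_{y(s')}g(z)\ge1$.

For $s\in[-1,1]^m$, let $P(s)=\mathbb Eg(z)$, where the entries of $z$ are independent and those in row $j$ have mean $s_j$. Then $P$ is a polynomial whose coefficients have absolute sum at most $K$. By Hoeffding's inequality, all row means are within $m\alpha$ of their expectations, except with probability $2me^{-m^2/(2\alpha)}$. Thus $\operatorname{gap}(s)\ge4m\alpha$ implies
$$\varepsilon_{y(s)}P(s)\ge1-2m(1+K)e^{-m^2/(2\alpha)}\ge\tfrac12,$$
because $\log K\le m^2\log^2(1/\alpha)$ and $\alpha$ is small.

Let $D=\lfloor2\log(4K)/\log(1/\alpha)\rfloor$, and let $p(s)$ consist of the terms of degree at most $D$ in $P(\sqrt\alpha\,s)$. On $[-1,1]^m$, the omitted terms total at most $K\alpha^{(D+1)/2}\le1/4$. Hence $\varepsilon_{y(s)}p(s)>0$ whenever $\operatorname{gap}(s)\ge4m\sqrt\alpha$.

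Since $4m\sqrt\alpha\le\alpha^{1/4}$, Theorem 2 applies with $\gamma=\alpha^{1/4}$. It gives
$$\log(4K)\ge\frac{c_2}8\,m^{2-C_0\eta}\log^2(1/\alpha)\ge2\log K.$$
This is impossible, since $K>4$ when $C_1$ is large. ∎

**Proof of Theorem 3.** Use the problem from Lemma 5. For a predictor of norm at most $\Lambda$, the vector $v=\sum_j\varepsilon_jv_j$ has norm at most $m\Lambda$. By (3), the loss at $x$ is at least
$$1-\frac{\varepsilon_{y_x}\sum_j\varepsilon_jf_j(x)}{1-\rho}=1-\frac{\langle v,\varepsilon_{y_x}\phi(x)\rangle}{1-\rho}.\tag{10}$$
Taking expectations proves the first part.

For the second part, let $\hat z$ be the sample mean of $\varepsilon_{y_x}\phi(x)$. Then $\mathbb E\|\hat z\|^2\le K^{-2}+1/n\le2/n$. By Markov's inequality, $\|\hat z\|\le2\sqrt2/\sqrt n$ with probability at least $3/4$. This event does not depend on $f$, $\Lambda$, or $\rho$. On it, averaging (10) over the sample shows that (1) is at least $1$. ∎

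**Proof of Corollary 1.** A predictor inside the tube has zero loss, so Theorem 3 gives $\kappa\ge K/m$. We have $m\le\sqrt K$ when $C_1$ is large. Theorem 1 gives the upper bound. If $\log(1/\alpha)\ge\log^3m$, then $m^\eta\le e$, and the two bounds match. ∎

**Proof of Corollary 2.** Let $\chi(s)$ list the monomials up to the stated degree. Consider the compact set of vectors $\varepsilon_{y(s)}\chi(s)$ with $s\in[-1,1]^m$ and $\operatorname{gap}(s)\ge\alpha^{1/4}$. By Theorem 2, no linear functional is positive on this set. The origin is therefore a finite convex combination of its points.

Map the resulting distribution on $s$ to probability vectors by the right side of (9). These have gap at least $\alpha^{1/4}/(2m)\ge\alpha$. The map is affine, so $\mathbb E\,\varepsilon_{y_x}\sum_j\varepsilon_jf_j(x)=0$ for every polynomial map $f$ of the stated degree. The left side of (10) then has mean $1$, which gives $R_\rho(f)\ge1$. ∎
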